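# Frequency Tiles in Three Dimensions Can Need $\mu^{2-o(1)}$ Unweighted Training Examples for Exactly Optimal Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many training examples are needed to attain exactly the optimal generalization error in a trigonometric polynomial network with $\mu$ given frequencies, when all examples have the same noise level. If the frequency set tiles $\mathbb Z^L$ along a lattice, then $\mu$ examples suffice. Fuglede's conjecture predicted the same for every translational tile, and its known counterexamples are tiles that need more than $\mu$. We construct arbitrarily large tiles of $\mathbb Z^3$ that need $\mu^{2-o(1)}$ examples, and tiles of $\mathbb Z^2$ that need at least $\mu^{4/3-o(1)}$. The exponent 2 is the largest possible among frequency sets of polynomial diameter, a class that contains our three-dimensional tiles. We also explain the mechanism, which converts a common multiple tiling of several tiles into a common exact tiling while preserving a divisibility obstruction to sampling.

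## 1 Introduction

In active learning, the learner decides where the target function is sampled. For a trigonometric polynomial network of dimension $\mu$, Sugiyama and Ogawa [12] characterized the sample points that attain the optimal generalization error. They also showed that such points remove the matrix inversion from learning. Their frequencies fill a box, and $\mu$ equally spaced points are then enough. We study what remains of this for other frequency sets.

Equally spaced sampling works because translates of the box tile the frequency lattice. Tiles are of two kinds. For those that tile along a lattice, $\mu$ examples always suffice (Fuglede [4]). For the others, the same assertion is the discrete form of one direction of Fuglede's conjecture. After Tao [13] disproved the opposite direction, this direction was disproved in dimension five by Kolountzakis and Matolcsi [8], in dimension three by Farkas, Matolcsi and Móra [3], and in dimension two by Zhang [14].

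These results exclude exactly $\mu$ examples. They leave open whether a constant amount of oversampling repairs the conjecture in a fixed dimension. We show that it does not. In dimension three, a tile can require $\mu^{2-o(1)}$ examples, which is as many as an arbitrary frequency set of comparable diameter can require. In dimension two, the oversampling can be a power of $\mu$. We know of no earlier result showing unbounded oversampling for tiles in any fixed dimension.

The results concern exact optimality with equal noise levels, that is, unweighted tight frames of exponentials. The sample points may lie anywhere and may be repeated. We prove no lower bound for weighted or approximately optimal sampling, or for dimension one.

## 2 Formulation of the learning problem

This section recalls the setting of [12] and introduces the models to be studied.

### 2.1 Learning from sample values

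Let $\Lambda\subset\mathbb Z^L$ be a set of $\mu$ frequencies. Let $H$ be the space of functions on the torus $(\mathbb R/2\pi\mathbb Z)^L$ with orthonormal basis $\{e^{i\langle k,x\rangle}\}_{k\in\Lambda}$. Its reproducing kernel is denoted by $K$.

A target $f\in H$ is observed at points $x_1,\dots,x_M$, with zero-mean additive noise of covariance $\sigma^2I$, where $\sigma^2>0$. The sampling operator is $Af=(f(x_n))_{n=1}^M$. When $A$ is injective, projection learning applies the Moore–Penrose inverse of $A$ to the observed values. The result $f_0$ is unbiased, and its generalization error is
$$J_G=\mathbb E\|f_0-f\|^2=\sigma^2\operatorname{tr}(A^*A)^{-1}.\tag{1}$$

### 2.2 Optimality criterion and model

**Definition 1 (Optimal design)** A list of $M\ge1$ points is an *optimal design* for $\Lambda$ if $A$ is injective and $J_G=\sigma^2\mu/M$. The least such $M$ is denoted by $M^*(\Lambda)$.

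**Definition 2 (Tile)** For subsets of an abelian group $G$, we write $S\oplus E=G$ if every element of $G$ is uniquely a sum $s+e$ with $s\in S$ and $e\in E$. Then $S$ is a *tile* and $E$ is a *complement* of $S$.

We write $\mathbb Z_n=\mathbb Z/n\mathbb Z$.

## 3 Active learning with tiling frequency sets

We first state the results. We then describe the mechanism and give the two constructions.

### 3.1 Number of examples for optimal generalization

Since $\operatorname{tr}A^*A=M\mu$, Eq.(1) and the inequality between the arithmetic and harmonic means give the following criterion.

**Proposition 1** (Sugiyama and Ogawa [12]) *If $A$ is injective, then $J_G\ge\sigma^2\mu/M$, with equality if and only if $A^*A=MI$.*

Put $W(k)=\sum_{n=1}^Me^{i\langle k,x_n\rangle}$. A design is therefore optimal exactly when
$$W(k-k')=0\quad\text{for all distinct }k,k'\in\Lambda.\tag{2}$$
Condition (2) is also equivalent to the inversion-free formula $f=\frac1M\sum_nf(x_n)K(\cdot,x_n)$ holding for all $f\in H$. The set $\Lambda$ is *spectral* in Fuglede's sense when $M^*(\Lambda)=\mu$.

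The standard rank-one lattice argument (see Kämmerer [7]) gives an upper bound that uses no structure of $\Lambda$.

**Proposition 2** *If $\mu\ge2$ and $\Lambda$ has diameter at most $\Delta\ge2$, then $M^*(\Lambda)=O(\mu^2\log\Delta)$.*

*Proof.* For each pair of frequencies, select a nonzero coordinate of their difference. Let $\Pi$ be the product of the absolute values of these coordinates and of all primes up to $\mu^2$. By Chebyshev's estimates, some prime $M=O(\log\Pi)=O(\mu^2\log\Delta)$ does not divide $\Pi$.

Then $M>\mu^2$, and every difference is nonzero modulo $M$. A random $z\in\mathbb Z_M^L$ is orthogonal to a given difference with probability $1/M$, so some $z$ is orthogonal to none. The points $x_n=2\pi nz/M$ satisfy Eq.(2). ∎

Our main theorem says that a tile can nearly reach this bound.

**Theorem 1** *There is an absolute constant $C_1$ and there are tiles $\Lambda$ of $\mathbb Z^3$, of arbitrarily large size $\mu$ and of diameter $O(\mu^4)$, such that*
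$$M^*(\Lambda)\ge\mu^2\exp\big(-C_1(\log\mu)^{2/3}\big).$$

**Theorem 2** *There is an absolute constant $C_2>0$ and there are tiles $\Lambda$ of $\mathbb Z^2$, of arbitrarily large size $\mu$, such that*
$$M^*(\Lambda)\ge C_2(\mu/\log\mu)^{4/3}.$$

Theorem 1 extends to every $L\ge3$ by appending zero coordinates. Together with Proposition 2, it gives $M^*(\Lambda)=\mu^{2+o(1)}$ for these tiles. Tab.1 compares the bounds.

*Table 1: Number of examples needed for exactly optimal generalization.*

| Frequency set | $M^*(\Lambda)$ |
|---|---|
| Box or other lattice tile [4, 12] | $\mu$ |
| Earlier non-spectral tiles [3, 8, 14] | more than $\mu$ |
| Tiles of Theorem 2, $L=2$ | at least $\mu^{4/3-o(1)}$ |
| Tiles of Theorem 1, $L=3$ | at least $\mu^{2-o(1)}$ |
| Any set of polynomial diameter | $O(\mu^2\log\mu)$ |

### 3.2 Mechanism

We start from several tiles of a finite $p$-group whose differences jointly force a large power of $p$ to divide $M$. These tiles have no common complement, but they have a common $m$-fold tiling with $m$ coprime to $p$. The next theorem converts it into an exact tiling. The size of each tile is multiplied only by a power of $m$, so it does not absorb the forced power of $p$.

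**Theorem 3** *Let $G_0$ be a finite abelian group, $J\ge1$ and $m\ge2$. Let $E_{j,\kappa}\subset G_0$, for $0\le j\le J$ and $\kappa\in\mathbb Z_m$, be sets such that*
$$F=\sum_{\kappa\in\mathbb Z_m}1_{E_{j,\kappa}}\tag{3}$$
*does not depend on $j$. Put $Q=m^J$ and*
$$B_j=m^j\mathbb Z_Q\times m^{J-j}\mathbb Z_Q,$$
*a subgroup of $\mathbb Z_Q^2$ of order $Q$. Then there is one set $E\subset G_0\times\mathbb Z_Q^2$ with the following property. For every $j$, and every $T$ with $T\oplus E_{j,\kappa}=G_0$ for all $\kappa$,*
$$(T\times B_j)\oplus E=G_0\times\mathbb Z_Q^2.$$

*Proof.* Expand $z=(a,b)\in\mathbb Z_Q^2$ in base $m$, with $a_0,b_0$ the lowest digits, and arrange the digits as the word
$$(z_1,\dots,z_{2J})=(b_{J-1},\dots,b_0,a_0,\dots,a_{J-1}).$$
Fixing a coset of $B_j$ is the same as fixing the window $z_{j+1},\dots,z_{j+J}$. Let $s_j(z)\in\mathbb Z_m$ be the sum of the digits in this window.

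Place $F(g)$ tokens at each $g\in G_0$. For each $j$, exactly $F(g)$ values of $\kappa$ satisfy $g\in E_{j,\kappa}$. Assign these values bijectively to the tokens at $g$, and let $\kappa_j(\tau)$ be the label of the token $\tau$. Define
$$E=\{(g,z):\text{some token }\tau\text{ at }g\text{ has }\kappa_i(\tau)=s_i(z)\text{ for all }0\le i\le J\}.$$

Fix $j$ and a coset $Z$ of $B_j$, and let $\kappa$ be the value of $s_j$ on $Z$. Only tokens with $\kappa_j(\tau)=\kappa$ contribute to $E\cap(G_0\times Z)$. There is one such token at each point of $E_{j,\kappa}$, and there are no others.

Each of these tokens contributes exactly one $z\in Z$. Indeed, the conditions for $i=j+1,\dots,J$ successively determine the digits to the right of the window. Those for $i=j-1,\dots,0$ determine the digits to its left.

Thus $E\cap(G_0\times Z)$ projects bijectively onto $E_{j,\kappa}$. Adding $\{0\}\times B_j$ covers $E_{j,\kappa}\times Z$ once, and adding $T\times\{0\}$ then covers $G_0\times Z$ once. ∎

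The cosets of the $B_j$ play the role of the elementary intervals of two-dimensional nets (Niederreiter [11]). The added group has two generators however large $J$ is, which keeps the dimension fixed.

To pass to $\mathbb Z^L$, let $\varphi:\mathbb Z^L\to G$ be a homomorphism onto a finite group. A *lift* of $S\subset G$ is a subset of $\mathbb Z^L$ that $\varphi$ maps bijectively onto $S$. The following stacking device is known. It underlies the use of universal spectra (Lagarias and Wang [10]) in [3, 8], and a related device appears in Greenfeld and Tao [5].

**Lemma 1** *Let $\Lambda_0,\dots,\Lambda_{r-1}$ be lifts of subsets of $G$ that have a common complement $E$. Then there is a tile $\Lambda$ of $\mathbb Z^L$ of size $r|\Lambda_0|$ such that every optimal design for $\Lambda$ yields a design of the same size that is optimal for all the $\Lambda_i$.*

*Proof.* We have $\Lambda_i\oplus\varphi^{-1}(E)=\mathbb Z^L$ for each $i$. Let $D=\operatorname{diag}(r,1,\dots,1)$ and
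$$\Lambda=\bigcup_{i=0}^{r-1}(D\Lambda_i+ie_1).$$
Together with $D\varphi^{-1}(E)$, the $i$-th part tiles the coset $D\mathbb Z^L+ie_1$. Hence $\Lambda$ is a tile. If $(x_n)$ satisfies Eq.(2) for $\Lambda$, then $(Dx_n)$ satisfies it for every $\Lambda_i$. ∎

The sample points are arbitrary, so the lifts must force them to respect the finite group. We use two elementary facts.

**(P)** If $S$ contains pairwise disjoint two-element sets $\{g_l,g_l+\varphi(k_l)\}$, then $S$ has a lift in which every $k_l$ is a difference. To see this, lift each pair separately.

**(V)** Suppose that $\omega_1,\dots,\omega_M$ take at most $h$ distinct values and that $\sum_na_n\omega_n^l=0$ for $0\le l<h$. Then the $a_n$ sum to zero over each level set of $(\omega_n)$. This is the invertibility of a Vandermonde matrix, as in Prony's method.

**Lemma 2** *Suppose that $S\subset G$ contains the subgroup generated by $\varphi(v)$, where $v\in\mathbb Z^L$. Let $N\ge2$ be the order of this subgroup, and suppose that no prime factor of $N$ exceeds $q$. Then there are at most $\log_2N$ lifts of $S$ with the following property. If a design of size*
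$$M\le N^2/(2q^2)$$
*is optimal for all of them, then every value of the sequence $(e^{iN\langle v,x_n\rangle})_n$ has multiplicity divisible by $N$.*

*Proof.* Write $N=q_1\cdots q_t$ as a product of primes, and put $N_0=1$ and $N_j=q_1\cdots q_j$. We construct one lift for each $1\le j\le t$. Let $s=N/N_j$ and $R=s^2-s+1\ge s^2/2$. Include in the lift the vectors
$$(\alpha-N_ja)v\qquad\text{and}\qquad\big(\alpha+N_{j-1}+N_j(\alpha R+(s-1)b)\big)v,$$
for $0\le\alpha<N_{j-1}$ and $0\le a,b<s$.

Their coefficients are distinct modulo $N$. The residue modulo $N_j$ determines $\alpha$ and which of the two types occurs, while $-a$ and $(s-1)b$ each run through all residues modulo $s$. Lift the remaining elements of $S$ arbitrarily.

The numbers $a+(s-1)b$ cover $0,\dots,R-1$. With $z_n=e^{i\langle v,x_n\rangle}$, Eq.(2) therefore gives
$$\sum_nz_n^{N_{j-1}}\big(z_n^{N_j}\big)^l=0\qquad(0\le l<N_{j-1}R).\tag{4}$$

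We show by induction that all multiplicities of $(z_n^{N_j})$ are divisible by $N_j$. This is trivial for $j=0$. If it holds for $j-1$, then the number of distinct values of $(z_n^{N_j})$ is at most
$$\frac M{N_{j-1}}\le\frac{N^2}{2q_j^2N_{j-1}}=\frac{N_{j-1}s^2}2\le N_{j-1}R.$$
By Eq.(4) and (V), the numbers $z_n^{N_{j-1}}$ sum to zero over each set $\{n:z_n^{N_j}=\omega\}$.

These numbers are $q_j$-th roots of $\omega$. Since $q_j$ is prime, an integer combination of these roots vanishes only when all its coefficients are equal. The common coefficient is divisible by $N_{j-1}$, so the multiplicity of $\omega$ is divisible by $N_j$. ∎

Lemma 2 means that about $N\log N$ frequencies control all designs with up to about $N^2/q^2$ points. This is the source of the exponent 2.

### 3.3 Construction in three dimensions

Let $J\ge1$, let $p>J$ be a prime, and put
$$P=p^{J+1},\qquad C=(J+1)2^{J-1},\qquad m=Cp+1,\qquad G_0=\mathbb Z_P\times\mathbb Z_p^2.$$
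Denote the base-$p$ digits of $\xi\in\mathbb Z_P$ by $\xi_0,\dots,\xi_J$, starting from the lowest. For $w\in\mathbb Z_p^2$ and $0\le j\le J$, define
$$\ell_j(w)=w_2-jw_1,\qquad T_j=\{0,p^j,\dots,(p-1)p^j\}\times\ker\ell_j.$$
Each $T_j$ has only $p^2$ elements, but together they involve every digit of $\mathbb Z_P$.

**Lemma 3** *There are complements $E_{j,\kappa}$ of $T_j$ in $G_0$ for which the sum in Eq.(3) does not depend on $j$.*

*Proof.* We first construct $F$ and then decompose it. For a function on $\mathbb Z_p^2$, its *$j$-th projection* is the function on $\mathbb Z_p$ obtained by summing over the lines $\ell_j=\theta$. Projections respect convolution.

For $i\ne j$, let $v_{ij}$ be the vector with $\ell_i(v_{ij})=0$ and $\ell_j(v_{ij})=1$. For $c\in\mathbb Z_p$, form the convolution product
$$\Psi_{j,c}=\mathop{\ast}_{i\ne j}\,(\delta_0-\delta_{cv_{ij}}),$$
where $\delta_w$ is the unit mass at $w$. Such products are the switching components of discrete tomography (see Hajdu and Tijdeman [6]).

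For $i\ne j$, the $i$-th projection of $\Psi_{j,c}$ is zero. Its $j$-th projection is
$$\psi_c=\sum_{k=0}^J(-1)^k\binom Jk\delta_{kc}.$$
For $1\le k\le J<p$, the element $kc$ runs through $\mathbb Z_p$ as $c$ does. Hence
$$\sum_{c\in\mathbb Z_p}\psi_c=p\delta_0-1.\tag{5}$$

For each $\xi$, expand $\delta_0-\sum_j\Psi_{j,\xi_j}$ into signed unit masses. Exactly $C$ of the terms have a minus sign. For each of them, add the indicator of the line $w_1=\text{const}$ through that point. Call the resulting nonnegative integer function $F(\xi,\cdot)$.

Every projection of an added line is identically 1. The sum of $F(\xi,\cdot)$ over the line $\ell_j=\theta$ is therefore $\nu(\xi_j,\theta)$, where
$$\nu(c,\theta)=C+\delta_0(\theta)-\psi_c(\theta).$$
It depends on $\xi$ only through the digit $\xi_j$. By Eq.(5), $\sum_c\nu(c,\theta)=m$ for every $\theta$.

Now fix $j$. For each $\theta$, partition $\mathbb Z_m$ into sets $I_{c,\theta}$ of sizes $\nu(c,\theta)$. For each $\xi$, label the unit masses of $F(\xi,\cdot)$ on the line $\ell_j=\theta$ bijectively by $I_{\xi_j,\theta}$. Let $E_{j,\kappa}$ be the set of points that receive the label $\kappa$. Then Eq.(3) holds.

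Given $\kappa$ and $\theta$, let $c$ be the unique digit with $\kappa\in I_{c,\theta}$. The set $E_{j,\kappa}$ has one point on $\{\xi\}\times\{\ell_j=\theta\}$ if $\xi_j=c$, and none otherwise. Since
$$\{\xi:\xi_j=c\}\oplus\{0,p^j,\dots,(p-1)p^j\}=\mathbb Z_P,$$
we obtain $T_j\oplus E_{j,\kappa}=G_0$. ∎

*Proof of Theorem 1.* Let $Q=m^J$, which is coprime to $p$. By Lemma 3 and Theorem 3, the sets $S_j=T_j\times B_j$ have a common complement in $G=G_0\times\mathbb Z_Q^2$. Each has $p^2Q$ elements. By the Chinese remainder theorem,
$$\varphi(k)=\big(k_1\bmod P,\ (k_2,k_3)\bmod p,\ (k_1,k_2)\bmod Q\big)$$
maps $\mathbb Z^3$ onto $G$. We take two kinds of lifts.

(a) The element $\varphi(Pe_1)$ generates $\{0\}\times B_0\subset S_0$. Take the lifts of $S_0$ given by Lemma 2 with $v=Pe_1$, $N=Q$ and $q=m$.

(b) Choose $0<\rho<P$ with $\rho Q\equiv1\pmod P$. The set $S_j$ contains the $Q$ disjoint pairs $\{(0,0,b),(p^j,0,b)\}$ with $b\in B_j$. By (P), it has a lift whose differences include
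$$Q(p^j\rho+Pl)e_1\qquad(0\le l<Q).$$
Take one such lift for each $j$.

There are $r\le\log_2Q+J+1$ lifts in total. Lemma 1 combines them into a tile $\Lambda$ of size $\mu=rp^2Q$.

Consider a design of size $M\le Q^2/(2m^2)$ that is optimal for all these lifts, and put $u_n=e^{iQ\langle e_1,x_n\rangle}$. By (a), all multiplicities of $(u_n^P)$ are divisible by $Q$. Hence $Q\mid M$, and $(u_n^P)$ takes at most $M/Q\le Q$ values. By (b) and (V), each level set $I$ of $(u_n^P)$ satisfies
$$\sum_{n\in I}u_n^{p^j\rho}=0\qquad(0\le j\le J).\tag{6}$$

On $I$, write $u_n=u\zeta^{a_n}$, where $u$ is fixed, $\zeta=e^{2\pi i/P}$ and $0\le a_n<P$. By Eq.(6), the integer polynomial $\sum_{n\in I}X^{a_n}$ vanishes at primitive roots of unity of each of the orders $p,p^2,\dots,p^{J+1}$. It is therefore divisible in $\mathbb Z[X]$ by the product of the corresponding cyclotomic polynomials. Evaluating at $X=1$, as in Coven and Meyerowitz [2], shows that $P$ divides $|I|$. Hence $P\mid M$, and so $PQ\mid M$.

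We conclude that
$$M^*(\Lambda)\ge\min\Big\{PQ,\ \frac{Q^2}{2m^2}\Big\}\ge\frac{p^JQ}{2m^2}.$$
Since $m\le(C+1)p\le4^Jp$, this gives
$$\frac{\mu^2}{M^*(\Lambda)}\le2r^2p^4m^2(m/p)^J\le2r^2p^6\,4^{J(J+2)}.\tag{7}$$
Choose $p$ between $2^{J^2}$ and $2^{J^2+1}$. Then $r=O(J^3)$, so the right side of Eq.(7) is $2^{O(J^2)}$. On the other hand, $\mu\ge p^J\ge2^{J^3}$. The asserted lower bound follows.

Finally, make every free choice of a lifted point in $[0,PQ)^3$. The vectors prescribed in (a) have length $O(PQ^2)$, and those in (b) have length at most $PQ(P+Q)$. Since $P,Q,r\le\mu$, the diameter of $\Lambda$ is $O(\mu^4)$. ∎

### 3.4 Construction in two dimensions

The group $G_0$ above needs three generators. In the plane we use $G_0=\mathbb Z_{p^2}^2$ and $m=p+1$, where $p$ is prime. Write elements as $(\xi,\eta)$, with base-$p$ digits $\xi=\xi_0+p\xi_1$ and $\eta=\eta_0+p\eta_1$. Define
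$$U=\{(\xi,p\xi)\},\qquad U'=\{(p\xi,\xi)\},\qquad T=\{(\xi,\ p\,\xi_1\max(\xi_0,1))\},$$
where $\xi$ runs through $\mathbb Z_{p^2}$. The sets $U$ and $U'$ are cyclic subgroups.

**Lemma 4** *The function*
$$F=1[\xi=0]+1[\eta=0]+1[\xi_0=\eta_0\ne0]\tag{8}$$
*is a sum of the indicators of $m$ common complements of $U$ and $U'$. It is also a sum of the indicators of $m$ complements of $T$.*

*Proof.* Let $Y=\mathbb Z_{p^2}\times p\mathbb Z_{p^2}$ and $V=\{0\}\times p\mathbb Z_{p^2}$. Both $U$ and $T$ are graphs over $\xi$ inside $Y$, so $V$ is a complement of each in $Y$.

On each nonzero coset of $Y$, the function $F$ is a sum of $p+1$ translates of $1_V$. On $Y$ itself, it is $1_V$ plus the indicator of the row $\eta=0$. We split this row into $p$ complements in $Y$.

- Each row of $U$ is a coset of $p\mathbb Z_{p^2}$, so for $U$ we use translates of $\{0,\dots,p-1\}\times\{0\}$.
- Each row of $T$ has one point for every $\xi_0$, so for $T$ we use translates of $p\mathbb Z_{p^2}\times\{0\}$.

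Joining one piece from each coset of $Y$ decomposes $F$ into $m$ complements of $U$, and likewise of $T$. By symmetry, the same holds for $U'$.

Form the bipartite multigraph on the cosets of $U$ and of $U'$ in which each $g$ contributes $F(g)$ edges between $g+U$ and $g+U'$. It is $m$-regular. By König's theorem [9], it splits into $m$ perfect matchings, and each matching is a common complement. ∎

*Proof of Theorem 2.* Let $p$ be odd, and put $N=p^2m$ and $h=(p-1)/2$. By Lemma 4 and Theorem 3 with $J=1$, the sets
$$U\times B_0,\qquad U'\times B_0,\qquad T\times B_1\tag{9}$$
have a common complement in $G=G_0\times\mathbb Z_m^2$. Each has $N$ elements. Define a surjection $\varphi:\mathbb Z^2\to G$ by
$$\varphi(e_1)=((1,p),(1,0)),\qquad\varphi(e_2)=((p,1),(0,1)).$$

The images of $v=(1,0)$ and $v'=(p^2,m)$ generate $U\times B_0$ and $U'\times B_0$, respectively. Take the lifts given by Lemma 2 for $v$ and for $v'$, with $q=m$.

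The lattice $\Gamma=\mathbb Zmv+\mathbb Zmv'$ is mapped onto $G_0\times\{0\}$, with kernel $\mathbb ZNv+\mathbb ZNv'$. For each $d\in G_0$, fix $k_d\in\Gamma$ with $\varphi(k_d)=(d,0)$.

The following list gives $h$ pairs with difference $d$, indexed by $0\le a<h$. All pairs within one row of the list are disjoint.

| $d$ | Set | Values of $\xi$ in the pair |
|---|---|---|
| $(p,0)$ | $U$ | $a,\ a+p$ |
| $(0,p)$ | $U'$ | $a,\ a+p$ |
| $(p,pc)$, $1\le c<p$ | $T$ | $c+2ap,\ c+(2a+1)p$ |
| $(1,pc)$, $0\le c<p$ | $T$ | $2a+1+cp,\ 2a+2+cp$ |

Each pair has $m\ge h$ disjoint copies in the corresponding set of Eq.(9). By (P), four further lifts therefore provide the differences
$$k_d+lNv+l'Nv'\qquad(0\le l,l'<h)$$
for all listed $d$. Lemma 1 gives a tile $\Lambda$ of size $\mu=rN$ with $r\le2\log_2N+4$.

Suppose that a design of size $M\le N^2/(2m^2)=p^4/2$ is optimal for all these lifts. By Lemma 2, $N\mid M$. Moreover, each of the sequences $(e^{iN\langle v,x_n\rangle})$ and $(e^{iN\langle v',x_n\rangle})$ takes at most $M/N<p/2$ values, hence at most $h$.

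Let $I$ be a joint level set of the two sequences. Applying (V) twice gives
$$\sum_{n\in I}e^{i\langle k_d,x_n\rangle}=0\quad\text{for every listed }d.$$
Fix $n_0\in I$. For $n\in I$, the map $k\mapsto e^{i\langle k,x_n-x_{n_0}\rangle}$ on $\Gamma$ descends to a character $\chi_n$ of $G_0$. Thus $\sum_{n\in I}\chi_n(d)=0$ for every listed $d$.

By Galois conjugation, the same holds for $ud$ whenever $p\nmid u$. These multiples exhaust $Y\setminus\{0\}$. Summing over $Y$, we obtain
$$|I|=\sum_{n\in I}\sum_{d\in Y}\chi_n(d)=p^3\,\#\{n\in I:\chi_n\text{ is trivial on }Y\}.$$
Hence $p^3\mid M$, and so $p^3m\mid M$. This contradicts $M\le p^4/2$.

Therefore $M^*(\Lambda)>p^4/2$, while $p^3\le\mu=O(p^3\log p)$. ∎

## 4 Example

The mechanism can be checked by hand in the case $p=2$ of Lemma 4. We claim no novelty for this smallest case, which may overlap with the planar construction of Zhang [14]. Writing $\xi\eta$ for a point of $\mathbb Z_4^2$, we have
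$$U=\{00,12,20,32\},\qquad U'=\{00,21,02,23\},\qquad T=\{00,10,22,32\}.$$
Their differences cover the subgroup $Y$ of order 8. A common complement would need four points but could contain at most one from each of the two cosets of $Y$, so none exists.

Nevertheless, the two rows below contain the same twelve points, counted with multiplicity.

| Complements of | $\kappa=0$ | $\kappa=1$ | $\kappa=2$ |
|---|---|---|---|
| $U$ and $U'$ | 02, 11, 20, 33 | 00, 01, 30, 31 | 00, 03, 10, 13 |
| $T$ | 00, 01, 02, 03 | 00, 11, 13, 20 | 10, 30, 31, 33 |

Theorem 3 appends to each point its two column labels. This produces a common complement of three 12-point sets in $\mathbb Z_4^2\times\mathbb Z_3^2$. Any design on the dual group that is optimal for all three sets has size divisible by 8, so twelve points cannot suffice.

## 5 Conclusion

Tiling the frequency lattice gives almost no saving in the number of equally noisy examples needed for exactly optimal generalization. Some tiles of $\mathbb Z^3$ require $\mu^{2-o(1)}$ examples, matching the exponent of the upper bound for all sets of polynomial diameter. Some tiles of $\mathbb Z^2$ require at least $\mu^{4/3-o(1)}$. The best exponent in dimension two, and whether any tile of $\mathbb Z$ needs more than $\mu$ examples, are not settled here.
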